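# DENSITY-BASED CLUSTERING WITH MANY-SIDED POLYGONS: ALMOST LINEAR TIME FOR LACUNARY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

In density-based clustering, a point is dense if a fixed shape placed around it contains enough input points. When the shape is a regular $k$-gon, Chen, Smid, and Xu cluster $n$ points in the plane exactly in $O(kn\log n)$ time. In this paper, we ask whether the number of sides is the right measure of the cost of a polygon, and show that it is not. We give an exact deterministic real-RAM algorithm for any convex $k$-gon, any threshold, and any real weights. If the side directions can be covered by $\lambda$ lacunary sets of a fixed order, it takes $O(k)+\lambda n2^{O(\sqrt{\log n})}\log^2k$ time, whatever the side lengths. For example, the time is $n^{1+o(1)}$ for every polygon with at most $n$ sides whose slopes are signed powers of two. The algorithm represents the neighborhoods by bicliques, and we prove lower bounds on the size of all such representations. Let $\mu$ be the largest number of consecutive exterior angles that agree up to a factor of two. If the exterior angles form $O(1)$ monotone runs, $k\le n$, and $\mu\le n^{1/3}$, then the optimal worst-case size is $\mu n^{1+o(1)}$. We also show that a factor $2^{\Omega(\sqrt{\log n})}$ in the size can be necessary when $\lambda=1$, and that power-of-two normals do not guarantee small representations in three dimensions.

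*Keywords*: Density-based clustering; convex distance functions; range counting; biclique covers; lacunary directions; chains and antichains.

## 1. Introduction

Density-based clustering groups spatial data by locating the regions in which the points are crowded [12]. The user must choose the shape in which crowding is measured, and this choice affects both the clusters and the time needed to find them. In this paper, we study the effect on the time when the shape is a polygon with many sides.

We follow the formulation of Chen, Smid, and Xu [7], with weights. The input is a set $S$ of $n$ points in the plane with real weights, a threshold $\tau$, and a convex $k$-gon $K$ with the origin in its interior. The neighborhood of a point $q$ is $N(q)=K+q$, so the usual radius is absorbed into $K$.

(1) A point $q\in S$ is *dense* if the total weight of $S\cap N(q)$ is at least $\tau$.

(2) The undirected graph $G$ on $S$ joins each dense point $q$ to all points of $S\cap N(q)$.

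(3) A *cluster* is a component of $G$ that contains a dense point. All remaining points are *noise*.

(4) The *density-based clustering (DBC) problem* asks for the clusters and the noise.

Chen *et al.* [7] solve this problem in $O(kn\log n)$ time for the regular $k$-gon. They find the dense points by cutting $K$ into $k-2$ triangles and treating each triangle separately, a method that applies to any convex $k$-gon. Later work has concentrated on the disk. For unit weights and constant $\tau$, planar Euclidean clustering takes $O(n\log n)$ time [4]; see [14] for higher dimensions. For unrestricted $\tau$, one can count the points in all $n$ disks in $O(n^{4/3})$ time [17]. A similar division is known for representations by bicliques: graphs defined by a constant number of linear inequalities have representations of near-linear size, while unit disk graphs can require size $\Omega(n^{4/3})$ [6].

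These results suggest that each side of $K$ costs about $n$ operations, until the polygon becomes as expensive as a disk. We know of no earlier bound below $\min\{kn,n^{4/3}\}$ for computing the densities, for any family of polygons. Is every convex $k$-gon really as expensive as the regular one? If not, which feature of the polygon determines its cost?

Our answer uses two parameters. Orient the boundary of $K$ counterclockwise, so that each side has a direction in $[0,2\pi)$. A set $\Theta\subset[0,2\pi)$ is *lacunary of order* $0$ if $|\Theta|\le1$. It is *lacunary of order* $s\ge1$ if there is a real number $\theta^*$, called a *pole*, such that each of the *bands*
$$\theta^*+[2^j,2^{j+1}),\qquad \theta^*-[2^j,2^{j+1})\qquad(j\in\mathbb Z)$$
meets $\Theta$ in a lacunary set of order $s-1$. Let $\lambda_s(K)$ be the least number of lacunary sets of order $s$ that cover the side directions of $K$. Thus $\lambda_0(K)=k$. If every side is axis-parallel or has a slope $\pm2^j$, then $\lambda_1(K)\le5$, with poles $0,\pi/2,\dots,2\pi$. This is because $2^{-j-1}\le\arctan2^{-j}<2^{-j}$ for $j\ge0$.

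The second parameter, $\mu(K)$, is the largest number of consecutive vertices whose exterior angles lie in a common interval $[\alpha,2\alpha]$. It measures the longest part of $K$ that turns like a regular polygon.

Let $R=\{(p,q)\in S\times S:p\in N(q)\}$. A *biclique cover* of a relation is a family of nonempty products $A_i\times B_i$ whose union is the relation. Its *size* is $\sum_i(|A_i|+|B_i|)$. It is a *biclique partition* if the products are disjoint. Range searching with canonical subsets produces such families [1,6]. We prove the following results.

- One exact deterministic DBC algorithm runs in $O(k+\lambda_s(K)\,n\,2^{(3s+2)\sqrt{\log n}}\log^2k)$ time for every fixed $s$. It computes a biclique partition of $R$. It is not told $s$ or the lacunary sets (Theorem 1).
- For every $K$, some $n$-point sets require biclique covers of size $\Omega(n\min\{\mu(K),n^{1/3}\})$. For the regular $k$-gon with $k\le n^{1/3}$, this is $\Omega(kn)$ (Theorem 2).
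- Suppose that the exterior angles of $K$, in boundary order, form $O(1)$ monotone runs, that $k\le n$, and that $\mu(K)\le n^{1/3}$. Then the two bounds above both equal $\mu(K)\,n^{1+o(1)}$ (Corollary 1).
- If $k\ge2^{\sqrt{\log n}}$, some $k$-gons with $\lambda_1(K)=1$ require covers of size $\Omega(n2^{\sqrt{\log n}}/\sqrt{\log n})$ (Theorem 3).
- In $\mathbb R^3$, for $10\le k\le n^2/4$, some polytopes with at most $k$ facets and power-of-two normals require covers of size $\Omega(n\sqrt k/\log k)$ (Theorem 4).

For example, let $k\le n^{1/3}$, prescribe $k-3$ consecutive exterior angles $\alpha_1,\alpha_2,\dots$, and let the other three be equal. The choices $\alpha_j=2\pi/k$, $\alpha_j=2^{-\sqrt j}$, and $\alpha_j=2^{-j}$ give three $k$-gons whose costs are $nk$, $n\sqrt k$, and $n$, respectively, up to factors $n^{o(1)}$.

These results are theoretical in nature. The new algorithm improves on $O(kn\log n)$ when $k$ grows with $n$, for instance when $\lambda_s(K)=O(1)$ and $k\ge n^\epsilon$ for a fixed $\epsilon>0$. Such polygons have extremely small exterior angles, so the real-RAM model matters. The lower bounds concern biclique covers, and are not lower bounds for arbitrary clustering algorithms.

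Lacunary sets of finite order come from harmonic analysis, where they govern directional maximal operators and polygonal Fourier multipliers [3,9,15,16]. Our definition is a variant of the usual one. They have also been studied in discrepancy theory [5]. We borrow only the notion; our proofs are combinatorial.

Section 2 describes the algorithm, and Section 3 implements and analyzes it. The lower bounds are proved in Section 4, and Section 5 discusses what remains open. Logarithms are to base two.

## 2. Main Ideas and Outline of the Algorithm

We first reduce clustering to the construction of a biclique partition, using the familiar replacement of bicliques by stars [13].

**Lemma 1.** *Given a biclique partition of $R$ of size $Z$, the DBC problem can be solved in $O(n+Z)$ time.*

**Proof.** For each biclique $A\times B$, compute the weight of $A$ and add it to a counter at each $q\in B$. The final counter of $q$ is the weight of $S\cap N(q)$, so the dense points are now known. For each biclique in which $B$ contains a dense point, create a new vertex adjacent to all of $A$ and to the dense points of $B$. Two points of $S$ are connected in this graph exactly when they are connected in $G$. One graph search finds the components. □

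For point sets $P,Q$ and a region $T$, write
$$R(P,Q;T)=\{(p,q)\in P\times Q:p-q\in T\}.$$
Our goal is to partition $R=R(S,S;K)$.

An *arc* $J$ is a sequence of consecutive sides of $K$ whose directions lie in one of the four intervals $[i\pi/2,(i+1)\pi/2)$. Let $|J|$ be its number of sides. Its *chord* is the segment joining its endpoints. Let $cap(J)$ be the convex hull of $J$ with the chord removed; it is empty if $|J|=1$.

There are at most four maximal arcs. The convex hull $K_0$ of their endpoints is a segment, a triangle, or a quadrilateral, and $K$ is the disjoint union of $K_0$ and their caps. If $|J|\ge2$, split $J$ into two arcs $J'$ and $J''$ whose numbers of sides differ by at most one. Let $T_J$ be the triangle spanned by the endpoints of $J'$ and $J''$, with the chord of $J$ removed. Then
$$cap(J)=T_J\sqcup cap(J')\sqcup cap(J'').\tag{1}$$

Processing all of $S$ at every triangle $T_J$ would again cost about $kn$. Our main idea is to keep most points from going far down this recursion.

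For an interval $I$ of directions of length less than $\pi$, write $p\prec_Ip'$ if $p'-p$ is nonzero and has its direction in $I$. This is a strict partial order. We call its chains and antichains *$I$-chains* and *$I$-antichains*. Let $I_J$ be the closed interval from the first to the last direction of $J$.

We will show that every translate of $cap(J)$ meets a sorted $I_J$-antichain in one contiguous block, however many sides $J$ has. An antichain can therefore be handled at once by binary search. Only points that lie on long chains need to be passed on. Set
$$t=\lceil\sqrt{\log n}\,\rceil,\qquad h=2t\,2^t .$$
The algorithm outputs a biclique partition of $R(S,S;K_0)$ and then calls the following procedure with $P=Q=S$ for each maximal arc.

**Procedure** Partition_Cap($J,P,Q$)

*Input:* An arc $J$ and sets $P,Q\subseteq S$.

*Output:* A biclique partition of $R(P,Q;cap(J))$.

(1) If $|J|=1$, or if $P$ or $Q$ is empty, return.

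(2) Partition $P$ into $I_J$-chains of exactly $h$ points each and fewer than $h$ $I_J$-antichains. Let $P^*$ be the union of the chains. Treat $Q$ in the same way, obtaining $Q^*$.

(3) For each antichain $A$ of $P$, output a biclique partition of $R(A,Q;cap(J))$. For each antichain $B$ of $Q$, output one of $R(P^*,B;cap(J))$.

(4) Output a biclique partition of $R(P^*,Q^*;T_J)$.

(5) Call Partition_Cap($J',P^*,Q^*$) and Partition_Cap($J'',P^*,Q^*$).

Step 3 considers every pair of $P\times Q$ outside $P^*\times Q^*$ exactly once. By (1) and induction, Steps 4 and 5 partition $R(P^*,Q^*;cap(J))$. This proves the next lemma.

**Lemma 2.** *For every convex polygon $K$, the algorithm outputs a biclique partition of $R$.*

## 3. Implementation and Analysis of the Algorithm

Sections 3.1 and 3.2 bound the time of one call. Sections 3.3 and 3.4 show that, for lacunary directions, few points survive Step 2.

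During a call with $|J|\ge2$, we use the vectors of the first and last sides of $J$ as a coordinate basis. In these coordinates, $p\prec_{I_J}p'$ means that $p\ne p'$, $x(p)\le x(p')$, and $y(p)\le y(p')$. Along an antichain sorted by $x$, the $x$-coordinates strictly increase and the $y$-coordinates strictly decrease.

### 3.1. *Computing the Chains and Antichains*

Repeated extraction of long monotone subsequences was studied by Bar-Yehuda and Fogel [2]. The following simple version suffices for Step 2.

**Lemma 3.** *A set of $m\le n$ points can be partitioned into $I_J$-chains of exactly $h$ points and at most $h-1$ sorted $I_J$-antichains in $O(mh\log n)$ time.*

**Proof.** Insert the points in lexicographic order, so that a new point has no successor among the earlier ones. Each point that has been inserted and not removed has a label in $\{1,\dots,h\}$. We maintain the invariant that labels strictly increase along $\prec_{I_J}$. Between insertions, no point has label $h$.

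Each label class is an antichain, which we keep in a balanced search tree ordered by $x$. To find a predecessor of a point $v$ in a class not containing $v$, it suffices to test the last point of the class whose $x$-coordinate is at most $x(v)$.

Give the new point label $h$ and push it onto an empty stack. While the stack is nonempty, let $v$ be its top point, let $i$ be the label of $v$, and apply the first applicable rule.

(a) If $i=1$, the stack is a chain with labels $h,h-1,\dots,1$. Output it and remove its points.

(b) If $v$ has a predecessor with label $i-1$, push that predecessor.

(c) Decrease the label of $v$ to $i-1$ and pop $v$.

Rule (c) preserves the invariant, because all predecessors of $v$ then have labels at most $i-2$. When the stack becomes empty, label $h$ is again unused. Each push of a point is matched by a decrease of its label or by its removal. Hence each point is pushed at most $h$ times, at a cost of $O(\log n)$ each. The final label classes are the required antichains. □

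### 3.2. *Steps 3 and 4*

**Lemma 4.** *Let $|J|\ge2$, and let $A$ be a sorted $I_J$-antichain of at most $n$ points. The points of $A$ in any translate of $cap(J)$, or of $-cap(J)$, form a contiguous block. This block can be found in $O(\log n\log|J|)$ time.*

**Proof.** Translation and negation preserve antichains, so it suffices to consider $cap(J)$ itself. Direct the chord from the start of $J$ to its end. A point belongs to $cap(J)$ exactly when it lies (i) on or to the left of the directed line of every side of $J$, and (ii) strictly to the right of the line of the chord.

Each of these lines has a nonzero direction vector $e$ with $e_x,e_y\ge0$. Hence $e_xy-e_yx$ strictly decreases along $A$. It follows that (i) holds on a prefix of $A$ and (ii) holds on a suffix. We find both by binary search.

Condition (ii) takes constant time to test. In (i), the last side is vertical and gives an upper bound on $x$. The other sides require the point to lie on or above the upper envelope of their lines. The breakpoints of this envelope are vertices of $J$, so a binary search tests (i) in $O(\log|J|)$ time. □

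To partition $R(A,Q;cap(J))$, build a balanced binary tree on $A$. For each $q\in Q$, split the block $A\cap(cap(J)+q)$ into $O(\log n)$ subtrees, and record $q$ at their roots. Each node with a nonempty record gives a biclique. The relation $R(P^*,B;cap(J))$ is handled in the same way, using the blocks $B\cap(p-cap(J))$.

Each of the regions $K_0$ and $T_J$ is defined by at most four strict or nonstrict linear inequalities. An inequality for $p-q$ compares a number depending only on $p$ with a number depending only on $q$. We can thus use a standard range tree with four levels [1]; see also [6, Theorem 6]. On $m\le n$ points, it lists all its canonical subsets in $O(m\log^4n)$ time, and answers each query with $O(\log^4n)$ disjoint canonical subsets in $O(\log^4n)$ time. Grouping the queries by canonical subset gives the bicliques.

Altogether, a call that passes Step 1 takes
$$O\big((|P|+|Q|)\,(h\log n\log|J|+\log^4n)\big)\tag{2}$$
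time, including its output but excluding its recursive calls.

### 3.3. *Short Lists of Slopes*

The next lemma is the key to the analysis. It gives each point a short list of slopes in advance, so that every long chain contains a point whose list predicts the slopes of the chain up to a factor of two. No assumption is made on the spread of $S$. The algorithm never computes these lists.

**Lemma 5.** *Fix any Cartesian coordinate system. Each $p\in S$ can be given a list $\Sigma(p)$ of at most $8^t$ real numbers so that the following holds for all $0<a\le b$. If every two points of $X\subseteq S$ span a line with slope in $[a,b]$, and no point of $X$ has a list that meets $[a/2,2b]$, then $|X|\le2^t$.*

**Proof.** Let $r=2^t$, so that $n\le r^t$. We show by induction on $i$ that any set of at most $r^i$ points has lists of length at most $r^2(2^i-1)$ for which every such $X$ has at most $2^i$ points. The case $i=0$ is trivial, and the case $i=t$ is the lemma.

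For $i\ge1$, sort the points by $x$, breaking ties arbitrarily, and cut the sorted sequence into at most $r$ *columns* of at most $r^{i-1}$ points each. Form *rows* in the same way using $y$. A *grid point* is a pair $(\xi,\eta)$, where $\xi$ is the largest $x$-coordinate in some column and $\eta$ is the largest $y$-coordinate in some row.

The list of $p$ consists of the slopes from $p$ to the grid points with $\xi\ne x(p)$, together with the two lists that $p$ receives inductively in its column and its row. Its length is at most $r^2+2r^2(2^{i-1}-1)=r^2(2^i-1)$.

We claim that $X$ does not contain three points lying in three distinct columns and three distinct rows. Suppose that $p_j=(x_j,y_j)$, $j=1,2,3$, are such points, with $x_1<x_2<x_3$ and hence $y_1<y_2<y_3$. For $j=1,2$, the column and row of $p_j$ give a grid point $(\xi_j,\eta_j)$ with
$$x_j\le\xi_j\le x_{j+1},\qquad y_j\le\eta_j\le y_{j+1}.$$
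Let $u=\max\{x_2-x_1,\,x_3-x_2\}$. If $u=x_2-x_1$, then
$$u\le\xi_2-x_1\le2u,\qquad au\le\eta_2-y_1\le2bu,$$
so the slope from $p_1$ to $(\xi_2,\eta_2)$ lies in $[a/2,2b]$. If $u=x_3-x_2$, the same bounds hold for $x_3-\xi_1$ and $y_3-\eta_1$, so the slope from $p_3$ to $(\xi_1,\eta_1)$ lies in $[a/2,2b]$. Both cases contradict the assumption on the lists.

Now regard each point of $X$ as an edge between its column and its row. This bipartite multigraph has no matching of size three. By König's theorem, at most two vertices cover all its edges. Each of these columns or rows contains at most $2^{i-1}$ points of $X$ by induction, so $|X|\le2^i$. □

### 3.4. *Long Chains in Lacunary Directions*

Each entry of a list can serve only a constant number of bands around a pole. Applying this observation once for each order of lacunarity gives the following lemma.

**Lemma 6.** *Let $\Theta\subset[0,2\pi)$ be lacunary of order $s$. Let $\mathcal I$ be a finite family of pairwise disjoint closed subintervals of $[0,2\pi)$, each shorter than $\pi/2$ and each meeting $\Theta$. There are sets $S_I\subseteq S$, for $I\in\mathcal I$, such that*

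*(i) each point belongs to at most $M_s=(47\cdot8^t)^s$ of the sets $S_I$;*

*(ii) every $I$-chain in $S$ has at most $s2^t$ points outside $S_I$.*

**Proof.** If $s=0$, there is at most one interval, and we take $S_I=S$.

Let $s\ge1$, and let $\theta^*$ be a pole. For each band $\Delta$, apply the induction hypothesis to $\Theta\cap\Delta$ and the intervals contained in $\Delta$. Denote the resulting sets by $S'_I$.

Put $U^+=(\theta^*,\theta^*+1)$ and $U^-=(\theta^*-1,\theta^*)$. A band is *narrow* if it lies in $U^+$ or $U^-$, and *wide* otherwise. Wide bands are disjoint and have length at least one, so at most eight of them meet $[0,2\pi)$. Each $I\in\mathcal I$ is of one of four types:

(a) $I$ lies in a wide band;

(b) $I$ lies in a narrow band;

(c) $I$ lies in $U^+$ or $U^-$, but in no band;

(d) none of the above holds.

An interval of type (d) contains $\theta^*$ or an endpoint of a wide band that meets $[0,2\pi)$. There are thus at most 17 such intervals.

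Call the narrow bands and the intervals of type (c) *blocks*. Consider the blocks in $U^+$. Choose coordinates in which the positive $x$-axis has direction $\theta^*$, and take the lists of Lemma 5. If a block $\Delta$ has closure $\theta^*+[\alpha,\beta]$, where $0<\alpha\le\beta\le1$, define
$$X_\Delta=\{p\in S:\Sigma(p)\cap[\alpha/2,4\beta]\ne\emptyset\}.$$
We have $\phi\le\tan\phi\le2\phi$ for $0<\phi\le1$. Hence, if $I\subseteq\Delta$, any two points of an $I$-chain span a line with slope in $[\alpha,2\beta]$. By Lemma 5, the chain has at most $2^t$ points outside $X_\Delta$.

A list entry $z>0$ lies in $[\alpha/2,4\beta]$ exactly when $[\alpha,\beta]$ meets $[z/4,2z]$. This happens for at most five narrow bands in $U^+$. It also happens for at most six intervals of type (c) in $U^+$. Indeed, their ranges $[\alpha,\beta]$ are disjoint, and each contains a power of two. At most four such ranges lie inside $[z/4,2z]$, and at most two others contain one of its endpoints.

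The blocks in $U^-$ are treated in the same way after reflection in the $x$-axis, with their own lists. In total, each point belongs to $X_\Delta$ for at most $10\cdot8^t$ narrow bands and at most $12\cdot8^t$ intervals of type (c).

Now let $S_I=S'_I$ for type (a), and let $S_I=S'_I\cap X_\Delta$ for type (b), where $\Delta$ is the band containing $I$. Let $S_I=X_I$ for type (c) and $S_I=S$ for type (d). In every case, an $I$-chain has at most $(s-1)2^t+2^t$ points outside $S_I$. The number of sets containing a given point is at most
$$8M_{s-1}+10\cdot8^tM_{s-1}+12\cdot8^t+17\le47\cdot8^tM_{s-1}=M_s.\qquad\square$$

### 3.5. *The Resulting Time Bounds*

We can now bound the total size of the subproblems.

**Theorem 1.** *Let $K$ be a convex $k$-gon with the origin in its interior, given in boundary order. Let $S$ be a set of $n\ge2$ points in the plane with real weights, and let $\tau$ be any threshold. For every fixed $s\ge0$, the algorithm computes a biclique partition of $R$, and solves the DBC problem, in*
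$$O\big(k+\lambda_s(K)\,n\,2^{(3s+2)\sqrt{\log n}}\log^2k\big)$$
*time on the real RAM.*

**Proof.** Correctness follows from Lemmas 1 and 2. The maximal arcs are found in $O(k)$ time, and $K_0$ is handled in $O(n\log^4n)$ time. Calls that return in Step 1 are charged to their callers.

If $s>t$, then $n$ is bounded in terms of $s$. Since the arcs are halved, (2) then sums to $O(\sum_J\log|J|)=O(k)$. We may therefore assume $s\le t$.

Consider the arcs at one depth of the recursion. Their intervals $I_J$ are pairwise disjoint, and each contains a side direction. Cover the side directions by $\lambda_s(K)$ lacunary sets of order $s$, and assign each interval to one set that it meets. Applying Lemma 6 to each group gives
$$\sum_J|S_{I_J}|\le\lambda_s(K)M_sn.$$

Each chain extracted in Step 2 has $h=2t2^t$ points, of which at most $s2^t\le h/2$ lie outside $S_{I_J}$. The chains forming $P^*$ are disjoint, and so are those forming $Q^*$. Hence $|P^*|,|Q^*|\le2|S_{I_J}|$. Each call has two children, so the inputs at the next depth have total size at most $8\lambda_s(K)M_sn$. The same bound holds for the initial calls.

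There are $O(\log k)$ depths. By (2), all calls together take
$$O\big(\lambda_s(K)M_sn\log k\,(h\log n\log k+\log^4n)\big)$$
time. Since $M_s=O(2^{3st})$, $h=2t2^t$, and $t<\sqrt{\log n}+1$, this is within the stated bound. □

The next lemma converts this into a bound in terms of $\mu(K)$.

**Lemma 7.** *If the exterior angles of $K$, in boundary order, can be cut into $\rho$ monotone runs, then $\lambda_1(K)\le2(\rho+1)\mu(K)$.*

**Proof.** Write $\mu=\mu(K)$. The gaps between consecutive side directions in $[0,2\pi)$ are exterior angles, and they form at most $\rho+1$ monotone runs. By symmetry, consider a run with directions $\phi_0<\dots<\phi_m$ and nonincreasing gaps. Take $\phi_m$ as the pole.

The gaps of this run that lie in any interval $[\alpha,2\alpha]$ are consecutive, so there are at most $\mu$ of them. Thus, for $i<m$ and $g=\phi_{i+1}-\phi_i$,
$$\phi_m-\phi_i\le\mu(g+g/2+g/4+\cdots)=2\mu g.$$
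If $\phi_i$ lies in the band $\phi_m-[2^j,2^{j+1})$, it follows that $g\ge2^j/(2\mu)$. The band is half-open and has length $2^j$, so it contains at most $2\mu$ directions of the run. The run can therefore be split into $2\mu$ sets with at most one element in each band. □

## 4. Lower Bounds for Biclique Covers

Let $Z_K(n)$ be the maximum, over all $n$-point sets $S$, of the least size of a biclique cover of $R(S,S;K)$. This quantity does not change when an invertible linear map is applied to $K$.

### 4.1. *Counting Tight Pairs*

Known lower bounds for half-planes and unit disks charge exact point-line incidences to bicliques [6,11]. Here the slopes are dictated by $K$ and need not produce many exact incidences. We therefore extend the charging argument to near incidences. A point $p=(x,y)$ and a nonvertical line $\ell$ form a *tight pair* if $0\le y-\ell(x)<1/2$.

**Lemma 8.** *Choose some sides of the lower boundary of $K$ whose slopes differ pairwise by at least one. Let $P\subset\mathbb Z\times\frac12\mathbb Z$ be finite, and let $L$ be a finite set of lines with these slopes and integer intercepts. Suppose that they form $E$ tight pairs, and let $n_0=|P|+|L|$. Then $Z_K(n)\ge nE/(2n_0)$ for every $n\ge n_0$.*

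**Proof.** First suppose that every point of $A\subseteq P$ lies on or above every line of $B\subseteq L$. We show that $A\times B$ contains at most $|A|+|B|$ tight pairs.

The points that are tight with one line have distinct $x$-coordinates. For each line of $B$, discard its rightmost tight pair in $A\times B$, if it has one. Suppose that $p=(x,y)$ remains in two pairs, with lines $\ell$ and $\ell'$. These lines are not parallel, because their intercepts are integers. Let their slopes be $a$ and $a'\ge a+1$. The line $\ell$ is also tight with some $p'=(x',y')\in A$ with $x'\ge x+1$. Then
$$y'<\ell(x')+\tfrac12\le y+a(x'-x)+\tfrac12\le y-\tfrac12+a'(x'-x)<\ell'(x'),$$
which puts $p'$ below $\ell'$, a contradiction. So each point remains in at most one pair, as required.

Next we realize this configuration with translates of $K$. For $\ell\in L$ with intercept $c$, let $v$ be the midpoint of the chosen side parallel to $\ell$, and put $q_\ell=(0,\epsilon c)-v$. Then
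$$\epsilon p-q_\ell=v+\epsilon\,(p-(0,c)).$$
For sufficiently small $\epsilon>0$, this point belongs to $K$ exactly when $p$ is on or above $\ell$, and the $n_0$ points $\epsilon p$ and $q_\ell$ are distinct.

Take $\lfloor n/n_0\rfloor$ disjoint translates of this point set, and add arbitrary points to reach $n$. Restrict a biclique cover to the pairs $(\epsilon p,q_\ell)$ of one translate. The restriction covers all $E$ tight pairs, so its size is at least $E$. Summing over the translates proves the lemma. □

### 4.2. *Polygons with a Nearly Regular Part*

We apply Lemma 8 to a grid with the proportions of Elekes's incidence construction [10].

**Theorem 2.** *For every convex polygon $K$ with the origin in its interior and every $n\ge20$, we have $Z_K(n)=\Omega(n\min\{\mu(K),n^{1/3}\})$, with an absolute implied constant.*

**Proof.** Take $\mu=\mu(K)$ consecutive exterior angles in $[\alpha,2\alpha]$. Then $\mu\alpha\le2\pi$. Let
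$$m=\min\{\lceil\mu/13\rceil,\lfloor(n/20)^{1/3}\rfloor\},$$
and take $m$ consecutive sides separated by $m-1$ of these angles. Their directions span at most $2\alpha(m-1)<4\pi/13<1$.

Rotate $K$ so that the first of these sides has direction zero. They all lie on the lower boundary. The derivative of $\tan$ is between $1$ and $4$ on $[0,1]$, so consecutive slopes differ by between $\alpha$ and $8\alpha$. After dividing all $y$-coordinates by $\alpha$, the slopes lie in $[0,8m]$ and differ pairwise by at least one.

Let $P=\{1,\dots,m\}\times\{0,\frac12,1,\dots,9m^2\}$. Let $L$ consist of the $m^3$ lines with these slopes and intercepts $0,\dots,m^2-1$. Each line is tight with exactly one point in each of the $m$ columns. Thus $E=m^4$ and $n_0\le20m^3\le n$. Lemma 8 gives $Z_K(n)\ge nm/40$. □

Theorem 1 with $s=1$, Lemma 7, and Theorem 2 together give the following.

**Corollary 1.** *Suppose that the exterior angles of $K$ form $O(1)$ monotone runs, $k\le n$, and $\mu(K)\le n^{1/3}$. Then*
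$$\Omega(\mu(K)\,n)\le Z_K(n)\le\mu(K)\,n\,2^{O(\sqrt{\log n})},$$
*and the DBC problem can be solved in time bounded by the right-hand side.*

### 4.3. *Slopes That Are Powers of Two*

One might hope to replace the factor $2^{O(\sqrt{\log n})}$ by a power of $\log n$. For biclique covers, this is impossible.

**Theorem 3.** *Let $K$ be a convex $k$-gon with the origin in its interior whose side directions are $\pi$, $3\pi/2$, and $\arctan2^{-j}$ for $1\le j\le k-2$. Then $\lambda_1(K)=1$. If $n\ge2^{16}$ and $k\ge2^{\sqrt{\log n}}$, then*
$$Z_K(n)=\Omega\big(n\,2^{\sqrt{\log n}}/\sqrt{\log n}\big).$$

**Proof.** The directions lie in distinct bands around the pole $0$, so $\lambda_1(K)=1$.

Let $w\ge1$ be the largest integer with $2w+2\le\sqrt{\log n}$. Put $D=\binom{2w}{w}$ and $W=2wD$. Then $w\le D\le4^w\le k/4\le k-2$. After multiplying all $y$-coordinates by $2^D$, the lower boundary of $K$ has sides of slopes $1,2,\dots,2^{D-1}$.

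Let $X$ be the set of integers in $[0,2^W)$ with exactly $w$ ones in binary, and let $P=\{(-x,y):x,y\in X\}$. Let $L$ consist of the lines of slope $2^j$, $0\le j<D$, whose intercept is an integer in $[0,2^{W+D})$ with exactly $2w$ ones.

The line of slope $2^j$ through $(-x,y)$ has intercept $y+2^jx$. It belongs to $L$ whenever $y$ and $2^jx$ have no one in a common position. For fixed $x$ and $j$, this condition fails for at most a fraction $w^2/W\le1/2$ of the choices of $y$. Hence $E\ge D|P|/2$.

To compare $|L|$ with $|P|$, observe that
$$|L|=D\binom{W+D}{2w}\le\frac{(W+D)^{2w}}{(w!)^2},\qquad |P|=\binom Ww^2\ge\frac{(W-D)^{2w}}{(w!)^2}.$$
Therefore $|L|/|P|\le\big(\frac{2w+1}{2w-1}\big)^{2w}\le9$. Using $\binom Ww\le(eW/w)^w$, we obtain
$$n_0\le10|P|\le10(2eD)^{2w}\le2^{4w^2+6w+4}\le2^{(2w+2)^2}\le n.$$
Lemma 8 now gives $Z_K(n)\ge nD/40$. Finally, $D\ge4^w/(2w+1)\ge2^{\sqrt{\log n}}/(16\sqrt{\log n})$. □

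The same arguments show that the maximum number of incidences between $n$ points and $n$ lines whose slopes are powers of two is $n2^{\Theta(\sqrt{\log n})}$. Generic translates of the above configuration give the lower bound. For the upper bound, use Lemma 5 with $a=b$. Each point has a list meeting $[a/2,2a]$ for at most $3\cdot8^t$ powers of two $a$. A line of slope $a$ contains at most $2^t$ points whose lists miss this interval. So there are at most $(3\cdot8^t+2^t)n$ incidences.

### 4.4. *Polytopes in Three Dimensions*

Chen *et al.* [7] suggested extending their polygon method to polytopes. Our improvement for power-of-two normals has no such extension, because the offsets of the facets can encode an arbitrary matrix. We define $Z_K(n)$ as in the plane.

**Theorem 4.** *For $10\le k\le n^2/4$, there is a convex polytope $K\subset\mathbb R^3$ with the origin in its interior and at most $k$ facets, each having a normal vector whose coordinates are zero or signed powers of two, such that $Z_K(n)=\Omega(n\sqrt k/\log k)$.*

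**Proof.** Let $m=\lfloor\sqrt{k-6}\rfloor$. We begin with a standard counting argument [8]. A biclique cover of size $Z$ of the ones of an $m\times m$ zero-one matrix can be written down with $O(Z\log m)$ bits. Since there are $2^{m^2}$ matrices, some matrix $(M_{ij})$ requires size $\Omega(m^2/\log m)$.

Let $K$ be the intersection of a sufficiently large axis-parallel cube centered at the origin with the half-spaces
$$z\ge2^{i+1}x+2^{j+1}y-4^i-4^j+1-M_{ij}\qquad(1\le i,j\le m).$$
The origin satisfies all of these strictly. Put $p_i=(2^i,0,4^i)$ and $q_j=(0,-2^j,-4^j)$. At the point $p_{i'}-q_{j'}$, the slack of inequality $(i,j)$ is
$$(2^{i'}-2^i)^2+(2^{j'}-2^j)^2-1+M_{ij}.$$
This is negative exactly when $(i',j')=(i,j)$ and $M_{ij}=0$. Thus $p_i-q_j\in K$ if and only if $M_{ij}=1$. Take $\lfloor n/(2m)\rfloor$ disjoint translates of these $2m$ points and add arbitrary points to reach $n$. Summing over the translates, as in Lemma 8, gives $Z_K(n)=\Omega(nm/\log m)$. □

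## 5. Discussion of the Results

Corollary 1 determines the biclique cost, up to a factor $n^{o(1)}$, for polygons with piecewise monotone exterior angles in the stated range. For these polygons, the cost is governed by the longest nearly regular part of the boundary, and not by the total number of sides or their lengths.

For arbitrary polygons, Theorems 1 and 2 both hold but need not match. For example, if the side directions form a finite stage of the middle-thirds Cantor set, then $\mu(K)$ is bounded, while $\lambda_s(K)$ grows with $k$ for every fixed $s$. We do not have a parameter that gives the cost of every polygon. It also remains open to find the best constant in the exponent $\Theta(\sqrt{\log n})$, and to decide whether an algorithm that avoids biclique covers can beat $kn$ by a polynomial factor for the regular $k$-gon with $k\le n^{1/3}$.
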